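# Bounding tail risk by the covariate conditional tail expectation: an ellipsoid peeling approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-based Covariate-Conditional-Tail-Expectation (CCTE) averages a cost over the least central values of $d$ risk factors. We ask whether this average controls the actual tail risk of the cost. For the Mahalanobis and halfspace depths it does not. We construct, for every density on $\mathbb R^d$, an affine invariant depth with convex regions for which it does, and call it a John depth. At every level, the CCTE of any norm or squared norm of an affine function of the factors is within a factor $d+1$ of its conditional tail expectation. If the factors are integrable, all convex costs are controlled after dilating the risk scenario by $d+2$. No factor below $d+1$ and no dilation below $d$ works for all densities. For Lipschitz densities bounded below on a convex body that supports them, the John depth is unique on that body, and its regions there are the almost sure limits of a weighted ellipsoidal peeling of the sample. For an arbitrary density, a sample of size of order $d^3\varepsilon^{-2}\alpha^{-1}\log(d/\alpha)$ yields, with high probability, a risk region of probability about $\alpha$ with factor $(1+\varepsilon)(d+1)$.

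## 1 Introduction

A risk measure turns the distribution of a loss into an amount to be held against bad outcomes. For a real loss $Y$ on an atomless probability space, the standard choice is the Conditional-Tail-Expectation (CTE), or expected shortfall:
$$\mathrm{CTE}_\alpha(Y):=\sup_{\mathbb P[B]=\alpha}\mathbb E[Y\mid B]=\inf_{c\in\mathbb R}\Big\{c+\frac1\alpha\,\mathbb E(Y-c)_+\Big\}\tag{1.1}$$
(Rockafellar and Uryasev, 2002). Here $\alpha\in(0,1)$ is the tail probability. The worst event $B$ depends on $Y$.

When many losses are driven by the same factors $X\in\mathbb R^d$, with law $P$, one would like a single risk scenario that serves for all of them. Di Bernardino et al. (2013, 2015) used level sets of the distribution function of $X$. To treat all directions alike, Armaut, Diel and Laloë (2021, 2022) used a depth function $D$ and defined
$$\mathrm{CCTE}_{D,\alpha}(Y,X):=\mathbb E[Y\mid X\in\mathcal L_D(\alpha)],\qquad \mathcal L_D(\alpha):=\{x: D(x,P)\le\alpha\}.\tag{1.2}$$
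They obtained convergence rates for plug-in estimators of (1.2).

These results leave open what (1.2) says about the risk of $Y$. By (1.1), the CCTE is at most the CTE at level $P[\mathcal L_D(\alpha)]$. A small CCTE is reassuring only if a reverse inequality holds. For the Mahalanobis and halfspace depths there is none. Even when $X$ is uniform on a planar convex body and $Y=\|X\|^2$, the CCTE can be an arbitrarily small fraction of the *unconditional* mean of $Y$ (Proposition 4.1).

We show that a suitable depth does satisfy a reverse inequality, at all levels at once and with the best possible constant. The reason is a structure theorem. Every density is a mixture of probability measures carried by the boundaries of nested convex bodies, and each of these measures is isotropic on the smallest ellipsoid containing its body. The bodies evolve by losing mass where they touch that ellipsoid. We prove that this evolution is unique for Lipschitz densities bounded below on a compact convex support, and that it is then the limit of its sample version. For general densities we give a finite-sample guarantee that does not rely on uniqueness.

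The construction draws on earlier work.

- The contact measures are those of John (1948), or equivalently the $D$-optimal designs of Kiefer and Wolfowitz (1960).
- Titterington (1978) proposed trimming a sample by deleting the points on its minimal ellipsoid. We remove them gradually, at rates given by John's weights. Calder and Smart (2020) found the continuum limit of *convex hull* peeling, by quite different methods.
- Agarwal et al. (2008) showed that repeatedly peeling extremal subsets of a finite set approximates its directional widths in the presence of outliers. This is the closest precedent we know for our comparison theorem.
- Gotoh and Takeda (2008) combined minimal ellipsoids with (1.1) at a single level.
- McNeil and Smith (2012) related the value at risk of a linear portfolio to its worst value on a halfspace depth region. There the relevant scenario changes with the portfolio.

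To our knowledge, the decomposition, its uniqueness and the sharp comparison with the CTE are new.

Section 2 contains the definitions and Section 3 the results. Section 4 gives examples, and Section 5 the proofs.

## 2 Notations and definitions

### 2.1 General notations

Throughout, $P$ has a density, and $P_n$ is the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $P$. If $P[R]>0$, then $X_R$ is a random vector with law $P[\,\cdot\mid R]$, and $m_R$ is its mean when it exists. A convex body is a compact convex set with non-empty interior. The Hausdorff distance is $d_H$, and $\preceq$ is the usual order on symmetric matrices.

Put $\kappa:=d+1$ and $\bar x:=(x,1)\in\mathbb R^{\kappa}$. For a positive definite $\kappa\times\kappa$ matrix $A$, let
$$q_A(x):=\bar x^\top A\bar x,\qquad E(A):=\{x\in\mathbb R^d: q_A(x)\le1\}.$$
By the Cauchy–Schwarz inequality, $\bar x\bar x^\top\preceq q_A(x)A^{-1}$.

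Let $\mathcal G$ be the set of finite sums of costs of the form
$$g(x)=\varphi(N(\bar x)),$$
where $N$ is a seminorm on $\mathbb R^\kappa$, the function $\varphi:\mathbb R_+\to\mathbb R_+$ is non-decreasing, and $\varphi(r)/r^2$ is non-increasing. This class contains $\|Bx+b\|^p$ for every norm, every affine map and every $0<p\le2$. It also contains Huber costs and capped versions of all of these.

### 2.2 John depths

Let $\nu$ be a probability measure with mean $m$ and invertible covariance $\Sigma$, and put $M:=\int\bar y\bar y^\top d\nu$. Its Mahalanobis depth is given by
$$MHD(x,\nu)^{-1}=1+(x-m)^\top\Sigma^{-1}(x-m)=\bar x^\top M^{-1}\bar x.$$
We call $\nu$ a *John measure* of a convex body $K$ if $\nu[K]=1$ and $MHD(\cdot,\nu)\ge1/\kappa$ on $K$. The second condition reads
$$\bar x\bar x^\top\preceq\kappa M\qquad\text{for all }x\in K.$$
John's theorem states that every convex body has a John measure.

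Put $A(K):=(\kappa M)^{-1}$. Since $q_{A(K)}\le1$ on $K$ and $\int q_{A(K)}d\nu=1$, we have $q_{A(K)}=1$ $\nu$-almost everywhere. If $q_A\le1$ on $K$, then $\operatorname{tr}(AM)\le1$. By the arithmetic-geometric mean inequality, $A(K)$ is therefore the unique maximizer of $\det A$ under the constraint $K\subset E(A)$. In particular it depends only on $K$. The set $E(A(K))$ is the ellipsoid of least volume containing $K$, and its center $m$ is interior to $K$.

**Definition 2.1.** A function $D:\mathbb R^d\to[0,1]$ is a *John depth* of $P$ if:

**(J1)** $K_t:=\{D\ge t\}$ is compact and convex for every $t>0$;

**(J2)** $D(X)$ is uniform on $[0,1]$;

**(J3)** for almost every $t$, the conditional law $\nu_t$ of $X$ given $D(X)=t$ is a John measure of $K_t$.

By (J2), $P[\mathcal L_D(\alpha)]=\alpha$, so the level has the same meaning in (1.1) and (1.2).

### 2.3 Two peeling procedures

*Weighted ellipsoidal peeling.* Start from $\mu^n_0=P_n$, and let $K^n_t$ be the convex hull of the support of $\mu_t^n$. Choose a John measure of this polytope. It is carried by vertices, since it lies on the boundary of a circumscribed ellipsoid. Subtract it from $\mu^n_t$ at unit speed until some atom is exhausted, and repeat. The sample is almost surely in general position, so this defines $K_t^n$ for all $t<1-d/n$, in at most $n$ stages.

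*Peeling by layers.* For a finite measure $\mu$ and $\delta>0$, define on positive definite matrices
$$F_{\mu,\delta}(A):=\int\log\frac{\max(1,q_A(x))}{\|\bar x\|^2}\,d\mu(x)-\frac\delta\kappa\log\det A.$$
The integrand is bounded for each $A$, so no moments are needed. This is a trimmed form of the criterion of Tyler (1987), with the lifting $x\mapsto\bar x$ used by Kent and Tyler (1991).

Given a probability measure $Q$ and levels $0=\alpha_0<\dots<\alpha_J<1$, put $\delta_j:=\alpha_j-\alpha_{j-1}$ and
$$C_0:=\mathbb R^d,\qquad A_j\in\arg\min F_{Q|_{C_{j-1}},\,\delta_j},\qquad C_j:=C_{j-1}\cap E(A_j).\tag{2.1}$$
Here $Q|_C$ is the restriction of $Q$ to $C$, without normalization. Lemma 5.1 provides the minimizers in all the cases that we use.

## 3 Main results

### 3.1 Existence of John depths

**Theorem 3.1.** *Every $P$ with a density has a John depth $D(\cdot,P)$. These depths can be chosen so that $D(Tx,P_{TX})=D(x,P_X)$ for every invertible affine map $T$.*

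Thus every random vector with a density can be written as
$$X=m(U)+\Sigma(U)^{1/2}\,\Theta,$$
where $U=D(X)$ is uniform, $\|\Theta\|^2=d$, $\mathbb E[\Theta\mid U]=0$, $\mathbb E[\Theta\Theta^\top\mid U]=I_d$, and $D$ is quasi-concave. This is a second-order version, valid for all densities, of the stochastic representation of elliptical laws.

Among the axioms of Zuo and Serfling (2000), this depth satisfies affine invariance, monotonicity along rays and vanishing at infinity. Invariance and convexity also give maximality at a center of central symmetry. We do not claim maximality for the weaker notions of symmetry.

### 3.2 Comparison of the CCTE with the CTE

**Theorem 3.2.** *Let $D$ be any John depth of $P$, let $\alpha\in(0,1)$, and put $R=\mathcal L_D(\alpha)$.*

*(i) For every $g\in\mathcal G$,*
$$\mathbb E\,g(X_R)\le\mathrm{CTE}_\alpha(g(X))\le(d+1)\,\mathbb E\,g(X_R),\tag{3.1}$$
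*where $\mathbb E\,g(X_R)=\mathrm{CCTE}_{D,\alpha}(g(X),X)$.*

*(ii) If $\mathbb E\|X\|<\infty$, then for every convex $g:\mathbb R^d\to\mathbb R$,*
$$\mathrm{CTE}_{1/2}\big(g(X_R)\big)\le\mathrm{CTE}_{\alpha/2}(g(X))\le\mathrm{CTE}_{1/2}\big(g(m_R+(d+2)(X_R-m_R))\big).\tag{3.2}$$
*The value $+\infty$ is allowed.*

Part (ii) is a version of John's theorem for tail risk. However small $\alpha$ is, it brackets the tail risk of every convex cost by averages over half of one scenario and of its dilate.

For an integrable noisy cost $Y$ with $\mathbb E[Y\mid X]=g(X)$ and $g\in\mathcal G$, part (i) and subadditivity of the CTE give
$$\mathrm{CCTE}_{D,\alpha}(Y,X)\le\mathrm{CTE}_\alpha(Y)\le(d+1)\,\mathrm{CCTE}_{D,\alpha}(Y,X)+\mathrm{CTE}_\alpha(Y-g(X)).$$

The next result shows that the factor in (3.1) is optimal, and that the dilation in (3.2) is optimal up to an additive $2$. This holds even if one gives up convexity, nestedness and invariance of the regions.

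**Theorem 3.3.** *Let $0\le k<d+1$ and $0\le\lambda<d$. There is a compactly supported density with the following property. For every Borel set $R$ with $\alpha:=P[R]\in(0,1/(d+1)]$, some affine function $\ell$ satisfies*
$$\mathrm{CTE}_\alpha(|\ell(X)|)>k\,\mathbb E|\ell(X_R)|\quad\text{and}\quad\mathrm{CTE}_{\alpha/2}(\ell(X))>\mathrm{CTE}_{1/2}\big(\ell(m_R+\lambda(X_R-m_R))\big).$$

### 3.3 Uniqueness and consistency

The selection in Theorem 3.1 is not constructive. The following assumption removes the ambiguity.

**(A):** $P$ is supported by a convex body $\Omega$, and its density $f$ is Lipschitz on $\Omega$ and bounded below there by a positive constant.

**Theorem 3.4.** *Under (A), any two John depths of $P$ coincide on $\Omega$.*

**Theorem 3.5.** *Assume (A), and let $D$ be a John depth of $P$. Almost surely, whichever John measures are used in the weighted ellipsoidal peeling,*
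$$d_H(K^n_t,K_t\cap\Omega)\longrightarrow0\qquad\text{for every }t\in(0,1).$$
*If the $(Y_i,X_i)$ are i.i.d. copies of $(Y,X)$ and $Y$ is integrable, then for each $\alpha\in(0,1)$,*
$$\frac{\sum_{i\le n}Y_i\mathbf 1_{X_i\notin K^n_\alpha}}{\sum_{i\le n}\mathbf 1_{X_i\notin K^n_\alpha}}\longrightarrow\mathrm{CCTE}_{D,\alpha}(Y,X)\quad\text{almost surely.}$$

We do not know whether uniqueness holds without (A), and we prove no rate in Theorem 3.5.

### 3.4 Distribution-free estimation of risk regions

The inequalities of Theorem 3.2 can be obtained from data without (A).

**Theorem 3.6.** *There is a universal constant $C$ with the following property. Let $P$ have a density, let $0=\alpha_0<\dots<\alpha_J\le1/2$, and put $\delta=\min_j\delta_j$. Let $\varepsilon,\eta\in(0,1)$, and suppose that*
$$n\ge\frac{Cd}{\varepsilon^2\delta}\Big(Jd^2\log(2J)\log\frac d\delta+\log\frac1\eta\Big).$$
*Apply (2.1) to $P_n$, and put $\hat R_j:=\mathbb R^d\setminus C_j$ and $k:=(1+\varepsilon)(d+1)$. With probability at least $1-\eta$, the following hold for all $1\le j\le J$.*

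*(i) $|P[\hat R_j]-\alpha_j|\le\varepsilon\alpha_j$.*

*(ii) Inequality (3.1) holds for all $g\in\mathcal G$, with $R=\hat R_j$, $\alpha=P[\hat R_j]$, and $k$ in place of $d+1$.*

*(iii) If $\mathbb E\|X\|<\infty$, then (3.2) holds for all convex $g$, with the same $R$ and $\alpha$, and $k+1$ in place of $d+2$.*

For a single level, $\hat R_1$ is the outside of an ellipsoid. For fixed $d$, $\varepsilon$ and $\eta$, the theorem then reaches levels of order $(\log n)/n$, uniformly over all densities. We do not claim that the power $d^3$ is optimal.

## 4 Illustrations

**Explicit John depths.** For $d=1$, the John measure of an interval puts mass $1/2$ on each endpoint. So $2\min(F_X,1-F_X)$ is a John depth, where $F_X$ is the distribution function.

For $d\ge2$, suppose that $P$ is invariant under an irreducible group of orthogonal maps. Its conditional laws on spheres about $0$ are then centered and isotropic, so $D(x)=\mathbb P[\|X\|\ge\|x\|]$ is a John depth. After affine maps, this covers elliptical laws and the uniform laws on simplices and parallelotopes.

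**Why (3.2) needs a dilation.** Let $X$ be uniform on the unit circle, and put $g_u(x)=(\langle u,x\rangle-\cos\pi\alpha)_+$ for unit vectors $u$. Then $\mathrm{CTE}_\alpha(g_u(X))=\mathbb E g_u(X)/\alpha$. Averaging over $u$ shows that, for every region $R$, some $u$ satisfies $\mathbb Eg_u(X_R)\le\alpha\,\mathrm{CTE}_\alpha(g_u(X))$. The same holds approximately on a thin annulus. Hence (3.1) cannot extend to all non-negative convex costs with a constant independent of $\alpha$.

**The classical depths.** The halfspace depth of $x$ is the least probability of a closed halfspace containing $x$. The cost below is the regression function used in the simulations of Armaut et al. (2021).

**Proposition 4.1.** *For every $\varepsilon>0$ there is a planar convex body $\Omega$ with the following property. Let $X$ be uniform on $\Omega$, let $Y=\|X\|^2$, and let $D$ be the Mahalanobis or the halfspace depth. Then $\mathrm{CCTE}_{D,\alpha}(Y,X)\le\varepsilon\,\mathbb EY$ whenever $P[\mathcal L_D(\alpha)]$ is positive and small enough.*

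*Proof.* Take an equilateral triangle with a vertex at $0$, and cut off equilateral triangles of side $\rho$ at the other two vertices. This changes the mean and covariance by $O(\rho^2)$, and brings those two corners closer to the center by order $\rho$. Fix $\rho$ so small that $0$ is the unique point of least Mahalanobis depth in the resulting polygon. Obtain $\Omega$ by rounding the corner at $0$ with a circular arc within distance $r$ of $0$.

As $r\to0$, $\mathbb EY$ stays bounded below, and the points of least Mahalanobis depth in $\Omega$ tend to $0$. Mahalanobis risk regions of vanishing probability concentrate on those points. This settles the first case.

For the halfspace depth, write $\Omega=\Pi\cup S$, where $\Pi$ is a polygon and $S$ is the circular segment. The depth for $\Omega$ is at least a constant times the depth for $\Pi$. By the estimate of Bárány and Larman (1988) for polygons, $\mathcal L_D(\alpha)\cap\Pi$ has area $O(\alpha\log(1/\alpha))$. On the other hand, $\mathcal L_D(\alpha)\cap S$ contains a strip of width of order $\alpha^{2/3}$ along the middle half of the arc. So the conditional law concentrates on $S$ as $\alpha\to0$, and the upper limit of the CCTE is at most $r^2$. ∎

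## 5 Proofs of Section 3

### Proofs of Section 3.1

**Lemma 5.1.** *Suppose that $\mu[H]<\mu[\mathbb R^d]-\delta$ for every affine hyperplane $H$. The minimizers of $F_{\mu,\delta}$ form a non-empty compact set, and each of them satisfies*
$$\int_{\{q_A>1\}}\frac{\bar x\bar x^\top}{q_A(x)}\,d\mu\ \preceq\ \frac\delta\kappa A^{-1}\ \preceq\ \int_{\{q_A\ge1\}}\frac{\bar x\bar x^\top}{q_A(x)}\,d\mu\tag{5.1}$$
*and $\mu[q_A>1]\le\delta\le\mu[q_A\ge1]$. If $\mu$ has a density, all of these are equalities, and any two minimizers are proportional.*

*Proof.* For a unit vector $v\in\mathbb R^\kappa$ and $L>1$, put
$$S_{v,L}:=\{x:\ \|\bar x\|<L,\ |\langle v,\bar x\rangle|>1/L\}.$$
The function $v\mapsto\mu[S_{v,L}]$ is lower semicontinuous, and it increases with $L$ to a limit larger than $\delta$. By compactness there are $L$ and $\delta'>\delta$ such that $\mu[S_{v,L}]\ge\delta'$ for all $v$, and $\mu[\|\bar x\|\ge L]\le\delta/(2\kappa)$.

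Let $a=\log_+\lambda_{\max}(A)$ and $b=\log_+(1/\lambda_{\min}(A))$. The integrand in $F_{\mu,\delta}$ is at least $-b$ everywhere, and at least $-2\log L$ where $\|\bar x\|<L$. It is at least $a-4\log L$ on $S_{v,L}$ when $v$ is a top eigenvector of $A$. Since $\log\det A\le\kappa a-b$,
$$F_{\mu,\delta}(A)\ge(\delta'-\delta)a+\frac{\delta b}{2\kappa}-4\mu[\mathbb R^d]\log L.$$
So the continuous function $F_{\mu,\delta}$ has compact sublevel sets. At a minimizer, its one-sided derivatives in the directions $\pm uu^\top$ are non-negative, which is (5.1). Multiplying (5.1) by $A$ and taking traces gives the bounds on the masses.

Suppose that $\mu$ has a density. Then $\mu[q_A=1]=0$, which gives the equalities. For the last claim we use geodesic convexity, as in Wiesel (2012). Write two minimizers as $G^\top G$ and $G^\top e^{\Delta}G$ with $\Delta$ diagonal, and join them by $A_s=G^\top e^{s\Delta}G$. The function $\log\det A_s$ is affine in $s$, and
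$$\log q_{A_s}(x)=\log\sum_ie^{s\Delta_{ii}}(G\bar x)_i^2$$
is convex in $s$. If $\Delta$ is not scalar, it is strictly convex for almost every $x$. Its positive part is then convex and not affine for $\mu$-almost every $x$ in $\{q_{A_0}>1\}$, a set of mass $\delta$. This would give $F_{\mu,\delta}(A_{1/2})<\min F_{\mu,\delta}$. ∎

**Lemma 5.2.** *Let $(C_t)_{0<t<1}$ be a decreasing family of compact convex sets with $P[C_t]=1-t$. Suppose that*
$$(t-s)\,\bar x\bar x^\top\preceq\kappa\int_{C_s\setminus C_t}\bar y\bar y^\top dP(y)\qquad(s<t,\ x\in C_t).\tag{5.2}$$
*Then $D(x):=\sup\{t:x\in C_t\}$, with $\sup\varnothing=0$, is a John depth of $P$.*

*Proof.* We have $K_t=\bigcap_{s<t}C_s$, which contains $C_t$ and has the same probability. This gives (J1) and (J2).

Put $M_r=\int\bar y\bar y^\top d\nu_r$, which is locally bounded for $r>0$. For $x\in K_t$, apply (5.2) with $t'<t$ and let $t'\uparrow t$. We get $(t-s)\bar x\bar x^\top\preceq\kappa\int_s^tM_r\,dr$. At a Lebesgue point $t$ of $M$, letting $s\uparrow t$ yields $\bar x\bar x^\top\preceq\kappa M_t$ for all $x\in K_t$. Since $K_t$ has interior points, $M_t$ is invertible. Finally, $\nu_t[K_t]=1$ for almost every $t$. ∎

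*Proof of Theorem 3.1.* Apply (2.1) to $P$ with the levels $j/N$, $j<N$, always choosing the largest minimizer. An invertible affine map $T$ lifts to a linear map $\bar T$ of $\mathbb R^\kappa$, and $F_{T\mu,\delta}(A)-F_{\mu,\delta}(\bar T^\top A\bar T)$ does not depend on $A$. So the construction is affine equivariant.

By Lemma 5.1, each layer $S_j=C_{j-1}\setminus C_j$ has probability $1/N$, and
$$\frac1{N}A_j^{-1}=\kappa\int_{S_j}\frac{\bar y\bar y^\top}{q_{A_j}(y)}\,dP\preceq\kappa\int_{S_j}\bar y\bar y^\top dP.\tag{5.3}$$
Put $C^N_t:=C_{\lfloor Nt\rfloor}$. For $x\in C^N_t$ and $j\le Nt$ we have $\bar x\bar x^\top\preceq A_j^{-1}$. Summing (5.3) shows that the sets $C^N_t$ satisfy (5.2), with $t-s$ replaced by $(\lfloor Nt\rfloor-\lfloor Ns\rfloor)/N$.

We next bound these sets uniformly in $N$. Fix $t$, and choose $L$ with $P[\|\bar x\|>L]\le t/(4\kappa)$. If $N\ge2/t$, some $j\le Nt$ satisfies $P[S_j\cap\{\|\bar x\|>L\}]\le1/(2\kappa N)$. Splitting the first integral in (5.3) accordingly gives
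$$A_j^{-1}\preceq\kappa L^2I+\tfrac12A_j^{-1}.$$
Hence $\|\bar x\|^2\le2\kappa L^2$ on $C^N_t$.

Fix one free ultrafilter on the integers, the same for all $P$. By Blaschke's compactness theorem, each sequence $C^N_t$ has a Hausdorff limit along it. Since $P$ has a density, the map $K\mapsto\int_K\psi\,dP$ is continuous on compact convex sets for every continuous $\psi$. So the limits satisfy the assumptions of Lemma 5.2. Equivariance passes to the limit. ∎

### Proofs of Section 3.2

Let $k\ge1$. We call a Borel set $R$ with $0<P[R]<1$ *$k$-spanning* if the law $\nu$ of $X_R$ is a mixture $\int\nu_t\,\pi(dt)$, and there is a measurable family of positive definite matrices $A_t$ such that, for $\pi$-almost every $t$,
$$q_{A_t}\le1\ \text{ outside }R,\qquad q_{A_t}\ge1\ \ \nu_t\text{-a.e.},\qquad W_t:=\int\frac{\bar y\bar y^\top}{q_{A_t}(y)}\,d\nu_t\succeq\frac1kA_t^{-1}.$$

**Lemma 5.3.** *If $R$ is $k$-spanning and $\alpha=P[R]$, both parts of Theorem 3.2 hold for $R$, with $k$ and $k+1$ in place of $d+1$ and $d+2$.*

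*Proof.* The two lower bounds follow at once from (1.1).

*(i)* By subadditivity, we may assume that $g(x)=\varphi(N(\bar x))$ with $N\ne0$. Put $c=\sup_{x\notin R}g(x)$, which is finite. Using this $c$ in (1.1) gives
$$\mathrm{CTE}_\alpha(g(X))\le\int\max(g,c)\,d\nu.\tag{5.4}$$

Fix $t$. Let $\sigma$ be the maximum of $N$ on $\{z\in\mathbb R^\kappa:z^\top A_tz\le1\}$, attained at $z_0$. Put $s=\varphi(\sigma)$, so that $s\ge c$. By the Hahn–Banach theorem there is $u$ with $\langle u,z_0\rangle=\sigma$ and $|\langle u,\cdot\rangle|\le N$. Writing $\theta(y)=\bar y/\sqrt{q_{A_t}(y)}$, we obtain
$$\sigma^2\le u^\top A_t^{-1}u\le k\,u^\top W_tu\le k\int N(\theta)^2\,d\nu_t.$$
For $\nu_t$-almost every $y$ we have $N(\theta(y))\le\min(N(\bar y),\sigma)$, and therefore
$$\min(g(y),s)\ge\varphi(N(\theta(y)))\ge s\,N(\theta(y))^2/\sigma^2.$$
Thus $s\le k\int\min(g,s)\,d\nu_t$. It follows that
$$\int\max(g,c)\,d\nu_t\le s+\int(g-s)_+\,d\nu_t\le k\int g\,d\nu_t.$$
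Integrate over $t$ and use (5.4).

*(ii)* Put $m=m_R$ and $\Psi(y)=m+(k+1)(y-m)$. Let $h\ge0$ be convex, and put $I=\int h\circ\Psi\,d\nu$.

For $x\notin R$, define $\gamma_t(y)=\bar x^\top W_t^{-1}\bar y/q_{A_t}(y)$. Then $\int\gamma_t(y)\,\bar y\,d\nu_t=\bar x$, that is,
$$\int\gamma_t\,d\nu_t=1,\qquad\int\gamma_t(y)\,y\,d\nu_t=x.$$
Since $W_t^{-1}\preceq kA_t$, we also have $|\gamma_t(y)|\le k\sqrt{q_{A_t}(x)/q_{A_t}(y)}\le k$ for $\nu_t$-almost every $y$. So $(k+\gamma_t(y))/(k+1)$ is a probability density with respect to $\nu_t(dy)\pi(dt)$. It is bounded by $2k/(k+1)$, and under it the mean of $\Psi(y)$ is $x$. Jensen's inequality gives $h(x)\le2kI/(k+1)$.

For $x\in R$, write $x=(km+\Psi(x))/(k+1)$, and note that $h(m)\le I$. In both cases,
$$h(x)\le\frac{2kI+\mathbf 1_R(x)\,h(\Psi(x))}{k+1}.$$
For any event $B$ of probability $\alpha/2$, this gives
$$\mathbb E[h(X)\mid B]\le\frac{2kI+2I}{k+1}=2I.$$
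Taking $h=(g-c)_+$, we get $\mathrm{CTE}_{\alpha/2}(g(X))\le c+2\int(g\circ\Psi-c)_+\,d\nu$. The infimum over $c$ is the required bound. ∎

*Proof of Theorem 3.2.* The set $\mathcal L_D(\alpha)$ is $\kappa$-spanning. Indeed, take $\pi$ uniform on $(0,\alpha)$, the measures $\nu_t$ of (J3), and $A_t=A(K_t)$. Apply Lemma 5.3. ∎

*Proof of Theorem 3.3.* Let $V$ be uniform on the vertices $v_1,\dots,v_\kappa$ of a simplex, with barycentric coordinates $\ell_1,\dots,\ell_\kappa$. Let $X$ be $V$ plus an independent noise, uniform on a ball so small that $|\ell_i(X)-\mathbf 1_{V=v_i}|\le\varepsilon$ for all $i$.

Given $R$, choose $i$ with $p:=\mathbb P[V=v_i\mid X\in R]\le1/\kappa$, and take $\ell=\ell_i$. Since $\alpha\le1/\kappa$, both left-hand sides in the theorem are at least $1-\varepsilon$. The first right-hand side is at most $k(1/\kappa+\varepsilon)$. The second is
$$\ell(m_R)+\lambda\big(\mathrm{CTE}_{1/2}(\ell(X_R))-\ell(m_R)\big)\le p+\varepsilon+\lambda(p+2\varepsilon)\le\frac{1+\lambda}\kappa+(1+2\lambda)\varepsilon.$$
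Both are smaller than $1-\varepsilon$ if $\varepsilon$ is small enough. ∎

### Proofs of Section 3.3

The uniqueness proof compares two evolutions in a weighted $L^2$ distance, as is done for rate-independent systems by Mielke and Theil (2004). Here the weight depends on the moving ellipsoid, whose regularity in time is not known in advance. We obtain that regularity by first comparing an evolution with its own time shift.

*Proof of Theorem 3.4.* Let $(K_t)$ and $(K'_t)$ be the regions of two John depths, intersected with $\Omega$, and put $K_0=K_0'=\Omega$. Intersecting with $\Omega$ preserves (J3). Put
$$A_t=A(K_t),\qquad w(t)=\kappa^{-1}\log\det A_t.$$
Primes refer to the second family. The positive constants $c,C$ may change from line to line.

**Step 1: continuity and local coordinates.** Let $s<t$ lie in a fixed interval $[0,T]$ with $T<1$. Suppose that $x\in K_s$ is at distance $\rho>0$ from $K_t$. The homothetic copy of $K_s$ with center $x$ and ratio $\rho/(2\operatorname{diam}\Omega)$ lies in $K_s\setminus K_t$, a set of volume at most $C(t-s)$. Hence
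$$d_H(K_s,K_t)\le C(t-s)^{1/d}.$$
The matrices $A_t$ are bounded, because $K_T$ contains a ball. So $q_{A_t}\le1+C(t-s)^{1/d}$ on $K_s$, and the maximality of the determinants gives
$$0\le w(t)-w(s)\le C(t-s)^{1/d}.\tag{5.5}$$
As $t\to s$ from either side, every limit point $A$ of $A_t$ satisfies $K_s\subset E(A)$ and $\det A=\det A_s$. Thus $t\mapsto A_t$ is continuous.

By continuity, it suffices to show that $K_{t_0}=K'_{t_0}$ implies equality on a right neighborhood of $t_0$. Shift time so that $t_0=0$, and put the origin at the center of $E(A_0)$. Extend $f$ to a Lipschitz function on $\mathbb R^d$ that is bounded below by a positive constant. In each direction $\theta\in S^{d-1}$, replace the radius $r$ by the mass coordinate
$$u=G_\theta(r):=\int_0^rf(\rho\theta)\rho^{d-1}d\rho.$$
Then $dP=du\,d\theta$ on $\Omega$. Let $u_t(\theta)$ and $b(A)(\theta)$ be the coordinates of $\partial K_t$ and $\partial E(A)$ in direction $\theta$. Omitting $\theta$ from the notation, put
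$$Q(A,u):=q_A\big(G_\theta^{-1}(u)\,\theta\big)-1.$$

Choose radii $0<r_0<r_1$, then a small closed ball $\mathcal A$ of matrices around $A_0$, and then a small $\tau>0$, so that:

- $A_t,A_t'\in\mathcal A$ for $t\le2\tau$;
- the boundaries of $K_t$ and $K_t'$ for $t\le2\tau$, and of $E(A)$ for $A\in\mathcal A$, lie between the radii $r_0$ and $r_1$;
- $\partial_rq_A(r\theta)\ge c$ between these radii, for $A\in\mathcal A$.

The last condition is possible because $E(A_0)$ is centered at the origin. In this range, $\partial_uQ$ lies in $[c,C]$ and is Lipschitz in $(A,u)$, uniformly in $\theta$. Therefore $b(A)$ and $a(A):=\partial_uQ(A,b(A))$ are Lipschitz in $A$, and
$$c\le\frac{Q(A,u)}{u-b(A)}\le C,\qquad Q(A,u)=a(A)\,(u-b(A))+O\big((u-b(A))^2\big).\tag{5.6}$$
None of these constants deteriorates if $\tau$ is decreased. For the rest of the proof, $\|\cdot\|$ is the norm of $L^2(S^{d-1})$ and $|\cdot|$ is the Euclidean norm of a matrix.

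**Step 2: the velocity.** Let $s<t\le2\tau$. Since $u_s\le b(A_s)$, (5.6) gives $-Q(A_s,u)\ge c(u_s-u)$ for $u_t\le u\le u_s$. By (J3) and the arithmetic-geometric mean inequality,
$$
\begin{aligned}
c\|u_s-u_t\|^2&\le\int_{K_s\setminus K_t}(1-q_{A_s})\,dP=\int_s^t\Big(1-\frac{\operatorname{tr}(A_sA_r^{-1})}\kappa\Big)dr\\
&\le\int_s^t\big(1-e^{w(s)-w(r)}\big)\,dr\le(t-s)\,(w(t)-w(s)).
\end{aligned}
$$
So the piecewise linear interpolants of $t\mapsto u_t$ are bounded in $H^1((0,2\tau);L^2)$, and $u$ belongs to this space. By (5.5), the velocity $v_t:=-\dot u_t\ge0$ satisfies
$$\int_0^r\|v_t\|^2dt\le Cr^{1/d}\qquad(r\le2\tau).\tag{5.7}$$

For $B\in\mathcal A$, compute $\int_{K_t\setminus K_{t+h}}(q_B-1)\,dP$ both in coordinates and by (J3):
$$\int Q(B,u_t)(u_t-u_{t+h})\,d\theta+O(\|u_t-u_{t+h}\|^2)=\int_t^{t+h}\Big(\frac{\operatorname{tr}(BA_r^{-1})}\kappa-1\Big)dr.$$
Divide by $h$ and let $h\downarrow0$. At every $t$ where $u$ is differentiable,
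$$\int Q(B,u_t)\,v_t\,d\theta=\frac{\operatorname{tr}(BA_t^{-1})}\kappa-1\qquad(B\in\mathcal A).\tag{5.8}$$
For $B=A_t$, the integrand is non-positive and the integral vanishes. Hence
$$u_t\le b(A_t),\quad\text{with equality a.e. on }\{v_t>0\}.\tag{5.9}$$

**Step 3: a stability inequality.** Consider any two evolutions $(u,v,A)$ and $(u',v',A')$ in the above range that satisfy (5.8) and (5.9). At a time where these hold for both, put
$$e=u-u',\qquad\beta=b(A)-b(A'),\qquad H=|A-A'|,\qquad\Lambda=\|v\|^2+\|v'\|^2.$$
Then $|\beta|\le CH$. By (5.9), $\beta\le e$ where $v>0$, and $\beta\ge e$ where $v'>0$. Since $\dot e=v'-v$,
$$e\,\dot e\le\beta\,(v'-v).\tag{5.10}$$
Let $\lambda_i$ be the eigenvalues of $A'A^{-1}$. Adding the two identities (5.8) gives
$$\int Q(A',b(A))\,v+\int Q(A,b(A'))\,v'=\frac1\kappa\sum_i(\lambda_i+\lambda_i^{-1}-2)\ge cH^2.\tag{5.11}$$
By (5.6), the two values of $Q$ here equal $\beta$ and $-\beta$ respectively, up to factors in $[c,C]$. Since the left side of (5.11) is non-negative,
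$$\int(\beta_-v+\beta_+v')\le C\int(\beta_+v+\beta_-v')\le C\int|e|\,(v+v').$$
Consequently
$$\int|\beta|\,(v+v')\le C\|e\|\sqrt\Lambda.\tag{5.12}$$

Now let $B_t$ be any absolutely continuous path in $\mathcal A$. By (5.6), the two values of $Q$ in (5.11) equal $\pm a(B)\beta$ up to an error $O((H+|B-A|)\,|\beta|)$. Combining (5.10), (5.11) and (5.12),
$$\int a(B)\,e\,\dot e\le-cH^2+C\,(H+|B-A|)\,\|e\|\sqrt\Lambda.$$
The function $V(t):=\int a(B_t)\,e_t^2\,d\theta$ is absolutely continuous and comparable to $\|e_t\|^2$. Young's inequality gives, almost everywhere,
$$\dot V+c_0H^2\le C\,(\Lambda+|\dot B|)\,V+C\,|B-A|\sqrt{\Lambda V},\tag{5.13}$$
for a fixed constant $c_0>0$.

**Step 4: the path $A_t$ is absolutely continuous.** Let $0<h\le\tau$. Apply (5.13) on $[0,\tau]$ to the first evolution and its shift by $h$, with
$$B_t=\frac1h\int_t^{t+h}A_r\,dr.$$
Then $H=|A_{t+h}-A_t|$ and $|\dot B|=H/h$. Moreover $V/h^2\le C\Lambda_h$, where $\Lambda_h(t):=h^{-1}\int_t^{t+h}\|v_r\|^2dr$. Two more uses of Young's inequality give
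$$\dot V+\frac{c_0}2H^2\le C_1(\Lambda+\Lambda_h)\,V+\frac{c_0}8|B-A|^2,$$
with $C_1$ independent of $h$ and $\tau$.

By (5.7), we may decrease $\tau$ so that $C_1\int_0^\tau(\Lambda+\Lambda_h)\le\log2$ for all $h\le\tau$. The integrating factor then lies in $[1/2,1]$. So, for $0<s<\tau$,
$$\frac{c_0}4\int_s^\tau|A_{t+h}-A_t|^2dt\le C\|u_s-u_{s+h}\|^2+\frac{c_0}8\int_s^\tau|B_t-A_t|^2dt.\tag{5.14}$$
Put
$$\omega(h):=\sup_{0<h'\le h}\int_s^\tau|A_{t+h'}-A_t|^2dt<\infty.$$
By Jensen's inequality, the last integral in (5.14) is at most $\omega(h)$. Also, $\|u_s-u_{s+h}\|$ is non-decreasing in $h$. Taking the supremum of (5.14) over all shifts up to $h$ and absorbing the last term, we get
$$\omega(h)\le C\|u_s-u_{s+h}\|^2.$$

Divide by $h^2$ and let $h\downarrow0$. For almost every $s$, this shows that $A\in H^1(s,\tau)$ and $\int_s^\tau|\dot A|^2\le C\|v_s\|^2$. Averaging over $s\in(0,r)$ and using (5.7) gives $\int_r^\tau|\dot A|^2\le Cr^{1/d-1}$. Hence
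$$\int_r^{2r}|\dot A|\le Cr^{1/(2d)}\qquad(r\le\tau/2).$$
Summing over $r=2^{-j}\tau$ shows that $\dot A\in L^1(0,\tau)$. Since $A$ is continuous at $0$, it is absolutely continuous on $[0,\tau]$.

**Step 5: conclusion.** Apply (5.13) to the two original evolutions, now with $B=A$. We get $\dot V\le C(\Lambda+|\dot A|)V$, where the coefficient is integrable and $V(0)=0$. By Gronwall's lemma, $V=0$ on $[0,\tau]$. So $K_t=K_t'$ on this interval. ∎

*Proof of Theorem 3.5.* Work on the almost sure event where the sample is in general position and $P_n\to P$ weakly.

A point that has lost mass before time $t$ lay on the boundary of some $K_s^n\supset K_t^n$, so it is not interior to $K_t^n$. Hence
$$P_n|_{\operatorname{int}K_t^n}\le\mu_t^n\le P_n|_{K^n_t}.\tag{5.15}$$
The measure $\mu^n_t$ has mass $1-t$. Since John measures are subtracted at unit speed,
$$(t-s)\,\bar x\bar x^\top\preceq\kappa\int\bar y\bar y^\top d(\mu^n_s-\mu^n_t)\qquad(s<t,\ x\in K^n_t).$$

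Along any free ultrafilter, each $K_t^n$ converges to a compact convex set $C_t\subset\Omega$. By (5.15), the weak limit of $\mu^n_t$ is dominated by $P$, is carried by $C_t$, and agrees with $P$ on the interior of $C_t$. It therefore equals $P|_{C_t}$, and Lemma 5.2 applies to $(C_t)$.

By Theorem 3.4, $C_t\subset K_t\cap\Omega$. These two convex bodies have the same probability, so they are equal by (A). The limit is thus the same along every free ultrafilter, which proves convergence.

For every $\varepsilon>0$, the symmetric difference of $K_\alpha^n$ and $K_\alpha\cap\Omega$ eventually lies in the $\varepsilon$-neighborhood of $\partial(K_\alpha\cap\Omega)$. Apply the strong law of large numbers to $1+|Y|$ on this neighborhood, and to $1$ and $Y$ outside $K_\alpha$. Letting $\varepsilon\downarrow0$ along a sequence proves the last claim. ∎

### Proofs of Section 3.4

We use Theorem 5 of Li, Long and Srinivasan (2001). Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $p$, and let $\gamma,\rho\in(0,1/2)$. If
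$$n\ge \frac{C}{\gamma^{2}\rho}\Big(p\log\frac1\rho+\log\frac1\eta\Big),$$
then with probability at least $1-\eta$,
$$|P_n\psi-P\psi|\le\gamma\,(P_n\psi+P\psi+\rho)\qquad\text{for all }\psi\in\mathcal F.\tag{5.16}$$

*Proof of Theorem 3.6.* Let $\mathcal F$ consist of the functions
$$\mathbf 1_S\qquad\text{and}\qquad \mathbf 1_S(x)\,\frac{\langle u,\bar x\rangle^2}{q_A(x)}\quad\text{with }u^\top A^{-1}u=1,$$
where $S$ is an intersection of at most $J$ sets of the form $\{q_B\le1\}$ or $\{q_B>1\}$. These functions take values in $[0,1]$. Their subgraphs are Boolean combinations of $O(J)$ polynomial inequalities, of degree at most two in $O(Jd^2)$ real parameters. By Goldberg and Jerrum (1995), the pseudo-dimension is $O(Jd^2\log(2J))$.

Take $\rho=\delta/\kappa$ and $\gamma=c\varepsilon$, where $c$ is a small universal constant. The assumed sample size gives (5.16) with probability at least $1-\eta$. It also gives $\kappa^2/n\le\gamma\delta/\kappa$.

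Almost surely, no hyperplane contains more than $d$ sample points, and no set $\{q_A=1\}$ contains more than $\kappa^2$. By induction on $j$,
$$P_n[C_{j-1}]-\delta_j\ge1-\alpha_j\ge\tfrac12>d/n,$$
so Lemma 5.1 applies at every stage. For the layer $S_j=C_{j-1}\setminus C_j$ and any $u$ with $u^\top A_j^{-1}u=1$, it gives
$$(1-\gamma)\delta_j\le P_n[S_j]\le\delta_j,\qquad\int_{S_j}\frac{\langle u,\bar x\rangle^2}{q_{A_j}(x)}\,dP_n\ge\frac{\delta_j}\kappa-\frac{\kappa^2}n\ge(1-\gamma)\frac{\delta_j}\kappa.$$
By (5.16), for a universal constant $C'$,
$$|P[S_j]-\delta_j|\le C'\gamma\,\delta_j,\qquad\frac1{P[S_j]}\int_{S_j}\frac{\bar x\bar x^\top}{q_{A_j}(x)}\,dP\succeq\frac{1-C'\gamma}\kappa A_j^{-1}.$$

The region $\hat R_j$ is the disjoint union of $S_1,\dots,S_j$, so the first bound gives (i) when $c$ is small. For $i\le j$ we have $q_{A_i}\le1$ outside $\hat R_j$ and $q_{A_i}>1$ on $S_i$. Together with the second bound, this shows that $\hat R_j$ is $(1+\varepsilon)\kappa$-spanning when $c$ is small. Lemma 5.3 gives (ii) and (iii). ∎

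## References

Agarwal, P. K., Har-Peled, S., and Yu, H. (2008). Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 39:38–58.

Armaut, E., Diel, R., and Laloë, T. (2021). Estimation of the covariate conditional tail expectation: a depth-based level set approach. arXiv:2109.03017.

Armaut, S., Diel, R., and Laloë, T. (2022). Depth level set estimation and associated risk measures. *Electronic Journal of Statistics*, 16(2):6584–6630.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291.

Calder, J. and Smart, C. K. (2020). The limit shape of convex hull peeling. *Duke Mathematical Journal*, 169:2079–2124.

Di Bernardino, E., Laloë, T., Maume-Deschamps, V., and Prieur, C. (2013). Plug-in estimation of level sets in a non-compact setting with applications in multivariate risk theory. *ESAIM: Probability and Statistics*, 17.

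Di Bernardino, E., Laloë, T., and Servien, R. (2015). Estimating covariate functions associated to multivariate risks: a level set approach. *Metrika*, 78:497–526.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148.

Gotoh, J. and Takeda, A. (2008). Conditional minimum volume ellipsoid with application to multiclass discrimination. *Computational Optimization and Applications*, 41:27–51.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Annals of Statistics*, 19:2102–2119.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366.

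Li, Y., Long, P. M., and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62:516–527.

McNeil, A. J. and Smith, A. D. (2012). Multivariate stress scenarios and solvency. *Insurance: Mathematics and Economics*, 50:299–308.

Mielke, A. and Theil, F. (2004). On rate-independent hysteresis models. *Nonlinear Differential Equations and Applications*, 11:151–189.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26:1443–1471.

Titterington, D. M. (1978). Estimation of correlation coefficients by ellipsoidal trimming. *Applied Statistics*, 27:227–234.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15:234–251.

Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Transactions on Signal Processing*, 60:6182–6189.

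Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. *Annals of Statistics*, 28:461–482.
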